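# Bilateral Trade Between Groups When the Value Distributions Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Two groups of $n$ members negotiate a single trade, and all members of a group share its allocation and its payment. Xu, Zhang, and Conitzer showed that large groups can trade efficiently when the designer knows that the mean value exceeds the mean cost. They asked whether efficiency is possible without knowing the distributions. We show that the answer depends on what the members know.

First, let the distributions be drawn from an arbitrary common prior, with finitely many types and bounded payments. We characterize the outcomes that Bayesian incentive compatible mechanisms attain as $n\to\infty$. We also give a formula for the optimal gains from trade under budget balance and group rationality in the limit. The first best per member is attainable for a topologically generic prior. Yet under some simple smooth priors, the probability of trade vanishes in every such mechanism.

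Second, suppose that each group commonly knows its own distribution and that neither distribution is a point mass. We give a budget-balanced mechanism that uses no prior and loses $O(n^{-1/4}\sqrt{\log n})$ per member in every rationalizable outcome. No mechanism with compact message spaces and continuous outcomes extends this guarantee to point masses.

## 1 Introduction

A buyer and a seller with private valuations cannot always agree on a trade that would benefit both. Myerson and Satterthwaite (1983) proved that, for independent valuations with overlapping ranges, no mechanism has all of the following properties:

- *Incentive compatibility:* honest reporting is an equilibrium.
- *Individual rationality:* neither party expects to lose by taking part.
- *Weak budget balance:* no outside subsidy is needed.
- *Efficiency:* the item goes to the party that values it more.

Many traders are organizations. Suppose one housing cooperative considers buying a garden from another. Every resident has a private valuation, nobody can be left out of the deal, and the price is passed on through equal dues. Xu, Zhang, and Conitzer (2024) introduced this model, with individual rationality required of each group as a whole. They showed that deterministic truthful mechanisms are voting procedures. They also showed that all four properties hold in the limit when the mean value exceeds the mean cost.

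Their efficient mechanism ignores the reports. It can do so because the designer knows the value distribution $F$ and the cost distribution $G$. But two cooperatives usually negotiate because nobody knows which of them wants the garden more. Xu et al. observe that dominant strategies cannot deliver efficiency without knowledge of $F$ and $G$. They ask whether a weaker incentive requirement can.

With personal payments, one would turn to the pivot mechanism of Clarke (1971), since a member of a large group is rarely pivotal. Shared payments change the problem. Any charge that disciplines one member is paid by all $n$, so small individual corrections add up to a large distortion of the price. In this paper, we determine when this obstacle can be overcome.

### 1.1 Our Results

We start with a designer who has a prior $\Pi$ over $(F,G)$. Members have finitely many types, which may include side information, and payments are bounded. For every $\Pi$, we characterize the outcomes attainable by large groups (Theorem 4.1). The only constraints come from small collective misreports that look like natural variation in $(F,G)$. These constraints bind even though members do not collude. They yield an exact formula for the optimal limiting gains from trade (Theorem 4.2).

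The formula gives both possibility and impossibility. For finitely supported priors, and for all priors outside a meager set, the first best per member is attainable (Corollary 4.1). For smooth priors, the optimum is governed by a virtual surplus (Corollary 4.2), and it can be zero. We give a prior on three values for which the first best is linear in $n$, but trade vanishes under every mechanism that is budget balanced and group rational in the limit (Theorem 4.3). Personal payments would achieve the first best for the same prior.

We then drop the prior and allow arbitrary valuations in $[0,1]$. Suppose each group has at least two delegates who estimate its average valuation accurately and who differ in their own valuations. We construct a mechanism in which every rationalizable outcome is nearly efficient and, with high probability, rational for both groups (Theorem 5.1). Delegates are rewarded with a small chance of deciding for their group. This reward requires no personal payment, and it is valuable because they disagree. The result answers the question of Xu et al. for groups that know their own non-degenerate distributions (Corollary 5.1).

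Disagreement cannot be dispensed with. For groups whose members' valuations differ by at most $d$, a compact continuous mechanism can need $\Omega(1/d)$ rounds of strategic reasoning to guarantee efficient and rational trade (Theorem 5.2). At $d=0$, no number of rounds suffices.

## 2 Related Work

**Bilateral trade and collective payments.** Two individuals with independent valuations can always obtain a constant fraction of the first-best gains (Deng et al. 2022). Haghpanah, Kuvalekar, and Lipnowski (2024) design optimal mechanisms for buying from a group with a collective transfer. Like Xu et al. (2024), they assume independent types with known distributions. Mailath and Postlewaite (1990) show that provision of a public good collapses when each individual may opt out. Our collapse occurs under the weaker group constraint.

**Aggregate uncertainty.** Crémer and McLean (1988) exploit correlated types through personal payments. McLean and Postlewaite (2002) show that small incentives suffice when agents are informationally small. Gerardi, McLean, and Postlewaite (2009) obtain such a result without transfers for finitely many states. The finitely supported case of Corollary 4.1 is in their spirit, whereas Theorem 4.1 covers all priors.

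Duality with undetectable deviations appears in Rahman (2024). Our proof also uses the derivative formula of Margulis and Russo (Russo 1981), Bernstein approximation, and differentiability of measures (Bogachev 2010).

**Implementation without priors.** Choi and Kim (1999) give an efficient public-good mechanism that does not use the prior, but it charges personal payments. From Abreu and Matsushima (1992) we take the idea of splitting a decision into many small rounds and unraveling lies from the first one. Their construction requires a way to punish one agent without hurting the others, such as a small fine. Shared payments rule this out. Kunimoto and Serrano (2011) show that identical preferences create additional obstacles. Theorem 5.2 is a quantitative two-group version of their argument and of the common-interest argument of McLennan (1998).

## 3 Preliminaries

There are $n$ buyers with values $v_i\in[0,1]$ and $n$ sellers with costs $c_j\in[0,1]$. Their averages are $\bar v$ and $\bar c$. An outcome $y=(x,p,r)$ consists of a probability of trade, a payment by each buyer, and a receipt for each seller. Buyer $i$ has utility $v_ix-p$, and seller $j$ has utility $r-c_jx$. All outcomes lie in
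$$Y=\{(x,p,r):0\le x\le 1,\ -B\le r\le p\le B\},$$
where $B\ge1$ is any constant independent of $n$. Every mechanism is therefore weakly budget balanced. It is strongly budget balanced (SBB) if always $p=r$. A lottery is identified with its mean unless we refer to its realization.

The gains from trade, the first best, and the *shortfall* are
$$\mathrm{GFT}=n\,\mathbf E[(\bar v-\bar c)x],\qquad \mathrm{FB}=n\,\mathbf E[(\bar v-\bar c)^+],$$
$$\mathrm{SF}=\mathbf E[(p-\bar vx)^++(\bar cx-r)^+].$$
A sequence of mechanisms is *individually rational (IR) in the limit* if $\mathrm{SF}\to0$. This holds, in particular, if both groups have non-negative total utility with probability $1-o(1)$, which is the guarantee of Xu et al.

A direct mechanism is *Bayesian incentive compatible* (BIC) if truthful reporting is a Bayes–Nash equilibrium. By the revelation principle, negative results for BIC mechanisms apply to every equilibrium of every protocol, including protocols with several stages.

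Section 5 uses interim correlated rationalizability (Dekel, Fudenberg, and Morris 2007). An agent's type specifies her valuation and her belief about the other types. A *conjecture* extends this belief to a joint distribution of the others' types and messages. Every message is *0-rational*. A message is *$(k+1)$-rational* for a type if it is a best response to a conjecture under which the others' messages are almost surely $k$-rational. These sets shrink as $k$ grows. A message is *rationalizable* if it is $k$-rational for every $k$. Equilibrium messages are rationalizable.

## 4 Mechanisms That Know the Prior

In this section, buyers and sellers have disjoint finite type sets $T_B$ and $T_S$. A type $t$ has value $v_t$ or cost $c_t$. Its utility is $u_t\cdot y$, where $u_t=(v_t,-1,0)$ or $u_t=(-c_t,0,1)$ respectively.

A state $z=(F,G)$ is drawn from a prior $\Pi$ on $Z=\Delta(T_B)\times\Delta(T_S)$. Given $z$, types are drawn independently from $F$ and $G$. Each agent observes only her own type. Write $z_t$ for the probability of type $t$, and $\mu_F,\mu_G$ for the mean value and mean cost in state $z$.

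Let $\bar z_t=\int z_t\,d\Pi$. After deleting null types, we have $\bar z_t>0$, and the posterior of type $t$ is $(z_t/\bar z_t)\Pi$. We merge any two types on the same side that have the same valuation and posterior, since they differ only by a private coin flip.

### 4.1 Characterization of Attainable Outcomes

A measurable rule $y:Z\to Y$ is *attainable* if there are BIC mechanisms $y_n$ with $\mathbf E|y_n-y(z)|\to0$. The *mean outcome* of $y_n$ is the polynomial map $z\mapsto\mathbf E[y_n\mid z]$.

A *lie* is an ordered pair $e=(t,t')$ of distinct types on the same side. Let $D_e=\partial/\partial z_{t'}-\partial/\partial z_t$. For a $C^1$ map $\phi:Z\to\mathbb R^3$ and weights $\lambda_e\ge0$, define
$$L_e(\phi)=\int z_t\,u_t\cdot D_e\phi\;d\Pi,\qquad L_\lambda=\sum_e\lambda_eL_e .$$

Call $\lambda$ *hidden* if there is an $M$ with $|L_\lambda(\phi)|\le M\sup|\phi|$ for all $C^1$ maps $\phi$. To interpret this, let each lie $e$ be told at a small rate proportional to $\lambda_e$. If $\lambda$ is not hidden, tiny changes to the outcome can make these lies arbitrarily costly. If it is hidden, they cannot.

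For hidden $\lambda$, the Riesz representation theorem gives a finite $\mathbb R^3$-valued measure $\nu_\lambda$ with $L_\lambda(\phi)=\int\phi\cdot d\nu_\lambda$. Write its Lebesgue decomposition as $\nu_\lambda=g_\lambda\Pi+\nu_\lambda^{\perp}$, and put
$$\kappa_\lambda=\sup_{\psi:Z\to Y\text{ measurable}}\Big(-\int\psi\cdot d\nu_\lambda^\perp\Big)\ \ge0 .$$
This is the deterrence that can be supplied on states of probability zero.

**Theorem 4.1.** *For every prior $\Pi$, a measurable rule $y:Z\to Y$ is attainable if and only if*
$$\int y\cdot g_\lambda\,d\Pi\le\kappa_\lambda\quad\text{for every hidden }\lambda.\tag{1}$$
*Moreover, every weak limit in $L^2(\Pi)$ of mean outcomes of BIC mechanisms satisfies (1).*

The proof rests on two lemmas. The first translates incentive constraints into derivatives. Let $\hat z$ denote the pair of empirical distributions of the reports.

**Lemma 4.1.**

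(a) *The mean outcome $\phi$ of any BIC mechanism satisfies $L_e(\phi)\le0$ for all $e$.*

(b) *If $\psi:Z\to Y$ is $C^1$ and $L_e(\psi)<0$ for all $e$, then the mechanism $\psi(\hat z)$ is BIC for all large $n$.*

The second provides strict incentives without personal payments.

**Lemma 4.2.** *There is a $C^1$ map $\phi^*:Z\to Y$ with $L_e(\phi^*)<0$ for all $e$.*

We now add participation. Let $\mathrm{OPT}$ be the supremum of $\limsup_n\mathrm{GFT}/n$ over sequences of BIC mechanisms that are IR in the limit. The outcomes acceptable to both groups in state $z$ form the set
$$I(z)=\{(x,p,r):0\le x\le1,\ \mu_Gx\le r\le p\le\mu_Fx\}.$$

**Theorem 4.2.** *For every prior, $\mathrm{OPT}$ is achieved by some sequence of mechanisms, and*
$$\mathrm{OPT}=\inf_{\lambda\text{ hidden}}\Big\{\kappa_\lambda+\int\max_{y\in I(z)}\big[(\mu_F-\mu_G)x-y\cdot g_\lambda(z)\big]\,d\Pi\Big\}.$$

For comparison, $\mathrm{FB}/n\to\int(\mu_F-\mu_G)^+d\Pi$, which is the expression in braces at $\lambda=0$. The proofs for this section are in Appendix A.

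### 4.2 When the Prior is Finitely Supported or Generic: Efficient Mechanisms

**Corollary 4.1.** *If $\Pi$ is finitely supported, every measurable rule is attainable and $\mathrm{OPT}=\lim\mathrm{FB}/n$. The same holds for all priors outside a meager set in the weak topology.*

For such priors, only $\lambda=0$ is hidden. The mechanisms exploit fine features of the prior, and the next subsection shows that smooth priors behave very differently.

### 4.3 When the Prior is Smooth: Trade Can Vanish

A lie $e=(t,t')$ has *score* $s_e\in L^1(\Pi)$ if
$$\int z_tD_ef\,d\Pi=\int fs_e\,d\Pi\quad\text{for all real $C^1$ functions }f.$$
If $\Pi$ has a Lipschitz density $\pi$ that vanishes on the boundary of $Z$, integration by parts shows that every lie has the score $s_e=-D_e(z_t\pi)/\pi$.

Let $\sum_B$ and $\sum_S$ range over the lies $e=(t,t')$ of buyers and sellers respectively. Define the *virtual surplus*
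$$\begin{aligned}\Psi_\lambda={}&(\mu_F-\mu_G)\Big(1+\max\Big\{0,\,-\sum\nolimits_B\lambda_es_e,\,-\sum\nolimits_S\lambda_es_e\Big\}\Big)\\&-\sum\nolimits_B\lambda_es_e(v_t-\mu_F)-\sum\nolimits_S\lambda_es_e(\mu_G-c_t).\end{aligned}$$

**Corollary 4.2.** *Suppose every lie has a score. Then $y$ is attainable if and only if $\int s_e\,u_t\cdot y\,d\Pi\le0$ for all $e=(t,t')$, and*
$$\mathrm{OPT}=\inf_{\lambda\ge0}\int\mathbf 1[\mu_F\ge\mu_G]\,\Psi_\lambda^+\,d\Pi .$$

A single lie can be enough to destroy the market.

**Theorem 4.3.** *Suppose a buyer's lie $e=(t,t')$ has a score. Suppose also that $s_e>0$ and $v_t>\mu_F$ almost everywhere on $\{\mu_F\ge\mu_G\}$. Then the probability of trade tends to zero in every sequence of BIC mechanisms that is IR in the limit.*

**Example.** Each seller's cost is $0$ or $1$ with equal probability. Buyers have values $0,\frac23,1$ with probabilities $\frac25,\frac35(1-q),\frac35q$. The unknown parameter $q\in[0,1]$ has a Lipschitz density $h$ with $h(0)=0$, which is positive and non-increasing on $[\frac12,1)$.

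Here $\mu_G=\frac12$ and $\mu_F=(2+q)/5<\frac23$, so trade is acceptable exactly when $q\ge\frac12$. For the lie from $\frac23$ to $1$, we have $z_tD_e=(1-q)\partial_q$. Integration by parts gives
$$s_e=1-(1-q)h'(q)/h(q),$$
which is at least $1$ almost everywhere on $[\frac12,1)$. By Theorem 4.3, trade vanishes. Yet $\mathrm{FB}/n\to\frac3{160}$ for $h(q)=6q(1-q)$. Other choices of $h$ make trade beneficial with probability arbitrarily close to one.

The reason is that moderate supporters gain by posing as enthusiasts. Deterring them would require a price that the buyers as a group cannot afford. Personal payments remove the difficulty. Fix the price at $\frac12$ and run Clarke's mechanism among the buyers. Each is pivotal with probability $o(1)$, so this is IR in the limit and attains $\lim\mathrm{FB}/n$.

## 5 Prior-Independent Mechanisms

Theorem 4.3 shows that even a designer who knows the prior can fail if members know only their own valuations. We now let members know something about their own group, and we give the designer no prior. Valuations range over $[0,1]$, and beliefs about the other group are unrestricted.

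### 5.1 When Informed Members Disagree: An Efficient Mechanism

Each side has $\ell$ designated *delegates*, where $2\le\ell\le n$. In this subsection, $v_i$ denotes the valuation of a member of either side. Fix $\varepsilon\in(0,\frac1{20}]$ and $\sigma\in(0,1]$, and set
$$\delta=\varepsilon^5/2,\qquad K=\lceil4/(\delta\sigma^2)\rceil,\qquad\beta=1/(4\ell K).$$

To *follow* a bid $b\in[0,1]$ means to draw a uniform price in $[0,1]$ and trade at that price if the bid accepts it. A buyer's bid accepts prices up to $b$, and a seller's bid accepts prices from $b$ upward. This is the procedure of Becker, DeGroot, and Marschak (1964). For a member of the bidder's side with valuation $v$, it is worth
$$(\text{a term depending only on }v)-\tfrac12(v-b)^2.\tag{2}$$

**Algorithm 1: Delegation Mechanism**

1. Announce a uniform offset $\xi\in[0,\varepsilon)$. The intervals $[\xi+j\varepsilon,\xi+(j+1)\varepsilon)$, for $j\in\mathbb Z$, are the *cells*.
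2. Every member submits a bid $b_i\in[0,1]$. Every delegate also submits a second bid $w_i\in[0,1]$ and cells $m_i^1,\dots,m_i^K$ that meet $[0,1]$. All submissions are simultaneous.
3. For each side, let $R$ be the cell containing $\bar b+\varepsilon^2U$. Here $\bar b$ is the side's average bid and $U$ is uniform on $[-1,1]$. A delegate's *streak* is the number of her initial reports $m_i^1,m_i^2,\dots$ that equal $R$.
4. Carry out exactly one of the following steps. The first four exist once for each side.
   - *Poll* (probability $\varepsilon$). Follow $b_j$ for a uniformly random member $j$.
   - *Pick* (probability $\delta$). Follow $w_j$ for a uniformly random delegate $j$.
   - *Contest* (probability $\delta$). Follow $w_j$ for a delegate $j$ drawn uniformly among those with the longest streak.
   - *Audit* (probability $\delta$). Do not trade. Draw a delegate $j$ and a round $k$ uniformly. If $m_j^k\ne R$, this side pays the other side $1$ per member.
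   - *Main step* (remaining probability). Draw a round $k\le K$ uniformly. If either delegation is split in round $k$, do not trade, and let each split side pay the other $1$ per member. Otherwise, trade exactly when the buyers' cell lies strictly to the right of the sellers' cell, at the left endpoint of the buyers' cell.

The mechanism is SBB, and all payments are shared and lie in $[-1,1]$. For each offset, message spaces are compact and the outcome is continuous.

Each delegate's type includes an estimate $\hat\mu_i\in[0,1]$ of her side's average valuation. We assume the following.

- **(A)** At every type profile, the estimates within a delegation differ by at most $\varepsilon^2/K$.
- **(B)** Every type of delegate $i$ assigns probability at least $1-\beta$ to the event that $\hat\mu_i$ is within $\varepsilon^2$ of her side's average and that $\frac1\ell\sum_j(v_i-v_j)^2\ge\sigma^2$. The sum is over her delegation.

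Nothing is assumed about the beliefs of other members, and no common prior is needed.

**Theorem 5.1.** *Assume (A) and (B). Fix a type profile at which every estimate is within $\varepsilon^2$ of the corresponding average. For all offsets outside a set of probability at most $16\varepsilon$, and for all $(K+1)$-rational messages, one of the following happens with probability at least $1-3\varepsilon$:*

(a) *the groups trade at a price in $[\bar c,\bar v]$; or*

(b) *there is no trade and no payment, and $\bar v<\bar c+\varepsilon$.*

In both cases the outcome is rational for both groups and loses at most $\varepsilon$ per member. Two delegates per side suffice, however large the groups are.

The proof treats the rounds in order. If some colleague is honest in the current round, a lie splits the delegation, which is the worst result for the liar. If all colleagues lie, honesty wins the contest. Winning is worth at least $\delta\sigma^2/2$, which covers everything at stake in one round.

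**Corollary 5.1.** *Let values be i.i.d. from $F$ and costs i.i.d. from $G$. Suppose it is common knowledge among the buyers that each regards the others' values as i.i.d. draws from $F$, and likewise for the sellers and $G$. Run Algorithm 1 with $\ell=n$ and $\sigma=\varepsilon=n^{-1/4}\sqrt{\log n}$.*

*If $n$ exceeds an absolute constant and both variances are at least $3\log n/\sqrt n$, then under every rationalizable strategy profile,*
$$\mathrm{GFT}\ge\mathrm{FB}-O\big(n^{3/4}\sqrt{\log n}\big).$$
*The realized outcome is rational for both groups with probability $1-O(\varepsilon)$. The constants do not depend on $F$ or $G$.*

For fixed non-degenerate $F,G$ with $\mu_F>\mu_G$, this gives $\mathrm{GFT}/\mathrm{FB}\to1$. It applies to the example of Section 4.3. If the buyers there learn $q$, the attainable gains per member rise from zero to the first best.

### 5.2 When Members Agree: No Efficient Mechanisms

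Fix $d\in[0,\frac12]$. Draw $\theta\in\{\frac1{20},\frac12\}$ and $\omega\in\{0,\frac9{20}\}$ uniformly and independently. Buyers observe $\theta$ and have i.i.d. values uniform on $\{\theta,\theta+d\}$. Sellers observe $\omega$ and have i.i.d. costs uniform on $\{\omega,\omega+d\}$.

**Theorem 5.2.** *In this instance, consider any $n$ and any mechanism with compact metric message spaces and a continuous outcome function into $Y$. For every $k\ge1$, some profile of $k$-rational strategies satisfies*
$$\Pr[\theta>\omega\text{ and no trade}]+5\,\mathrm{SF}\ \ge\ \tfrac3{16}-5kd .$$
*If $d=0$, the profile can be taken to be rationalizable.*

So a unanimous group is subject to the incentive constraints of a single trader. For small $d>0$ and large $n$, a small constant error requires $\Omega(1/d)$ rounds of reasoning. Algorithm 1 with $\sigma=d/2$ uses $O(1/d^2)$. The bound also covers public randomization, since it holds for each realization. The proofs for this section are in Appendix B.

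## 6 Discussions

Size alone does not let groups overcome private information. When the distributions are uncertain, the hidden lies of Theorem 4.1 determine what can be achieved, and they can rule out trade entirely. When delegates know their own group and disagree with one another, nearly efficient trade needs neither a prior nor personal payments.

Three questions remain. Our characterization assumes finitely many types, and we do not know its form for a continuum. Our efficiency guarantees are additive, so they give no approximation ratio when $\mathrm{FB}=o(n)$. Finally, the number of rounds of reasoning needed in Section 5.2 lies between order $1/d$ and order $1/d^2$, and the exact order is open.

## A Missing Proofs in Section 4

### A.1 Proof of Lemma 4.1

The mean outcome is $\phi(z)=\sum_\tau y_n(\tau)\prod_iz_{\tau_i}$, where $\tau$ ranges over type profiles. For $e=(t,t')$, the product rule gives
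$$D_e\phi(z)=\sum_i\mathbf E\big[y_n(t',\tau_{-i})-y_n(t,\tau_{-i})\mid z\big],\tag{3}$$
where $i$ ranges over the $n$ agents on the side of $t$. Take the inner product with $z_tu_t$ and integrate. Since type $t$ has posterior $(z_t/\bar z_t)\Pi$, we find that $L_e(\phi)/\bar z_t$ is the sum of these agents' interim gains from the lie $e$. This proves (a).

For (b), let $\phi_n$ be the mean outcome of $\psi(\hat z)$. The $n$ terms of (3) are now equal, so the mechanism is BIC exactly when $L_e(\phi_n)\le0$ for all $e$. Replacing one report $t$ by $t'$ moves $\hat z$ by $1/n$ in the direction of $D_e$. Hence $D_e\phi_n(z)$ is the expected average of $D_e\psi$ along that segment. By the law of large numbers, the segment converges in probability to $z$. Since $D_e\psi$ is bounded and continuous, $L_e(\phi_n)\to L_e(\psi)<0$. ∎

### A.2 Proof of Lemma 4.2

Let $\hat u_t=u_t/|u_t|$ and $\phi_1(z)=\sum_tz_t\hat u_t$. Then $L_e(\phi_1)=\bar z_t\,u_t\cdot(\hat u_{t'}-\hat u_t)$. This is negative if $t$ and $t'$ have different valuations, and zero otherwise.

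For $\eta>0$, let $f$ be an antiderivative of $a\mapsto\log(a+\eta)$. Put
$$H_B=\sum_{t\in T_B}\bar z_tf(z_t/\bar z_t),$$
define $H_S$ in the same way, and let $\phi_2=(0,-H_B,H_S)$. With $a=z_t/\bar z_t$ and $a'=z_{t'}/\bar z_{t'}$,
$$L_e(\phi_2)=\bar z_t\int a\log\frac{a'+\eta}{a+\eta}\,d\Pi .$$
This is zero if the posteriors $a\Pi$ and $a'\Pi$ coincide. Otherwise, as $\eta\downarrow0$, it tends to $-\bar z_t\,\mathrm{KL}(a\Pi\,\|\,a'\Pi)\in[-\infty,0)$.

Distinct types differ in valuation or in posterior. So for small $\eta$, we have $L_e(\phi_1+\phi_2)<0$ for all $e$. Take $\phi^*=y_0+\rho(\phi_1+\phi_2)$, where $y_0$ is interior to $Y$ and $\rho>0$ is small. ∎

### A.3 Proof of Theorem 4.1

**Necessity.** Let $\phi_n$ be mean outcomes of BIC mechanisms that converge weakly to $y$, and let $\lambda$ be hidden. By Lemma 4.1(a),
$$0\ge L_\lambda(\phi_n)\ge\int\phi_n\cdot g_\lambda\,d\Pi-\kappa_\lambda .$$
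The $\phi_n$ are uniformly bounded and $g_\lambda$ is integrable, so the integral converges to $\int y\cdot g_\lambda\,d\Pi$. This proves (1). An attainable rule is such a weak limit.

**Sufficiency.** We use the following approximation fact. For any finite measure $m$ on $Z$, every measurable $\psi:Z\to Y$ is an $L^1(m)$ limit of polynomial maps into $Y$. To see this, approximate $\psi$ by a continuous map and project that map onto $Y$. Its Bernstein polynomials then converge uniformly and take values in the convex set $Y$.

Suppose $y$ satisfies (1), and fix $\eta\in(0,1)$. Let
$$\mathcal C=\{\phi:Z\to Y\text{ of class }C^1:\ \|\phi-y\|_{L^1(\Pi)}<\eta\}.$$
This set is convex and non-empty. We claim that some $\phi\in\mathcal C$ has $L_e(\phi)\le\eta^2$ for all $e$.

Suppose not. Then the convex set $\{(L_e(\phi))_e:\phi\in\mathcal C\}$ is disjoint from the orthant $\{w:w_e\le\eta^2\text{ for all }e\}$. Separating them in finite dimension gives $\lambda\ge0$ with $\sum_e\lambda_e=1$ and
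$$L_\lambda(\phi)\ge\eta^2\quad\text{for all }\phi\in\mathcal C.\tag{4}$$

We first show that $\lambda$ is hidden. Shrink an element of $\mathcal C$ slightly toward an interior point of $Y$. This gives $\phi_0\in\mathcal C$ and $\rho>0$ such that $\phi_0\pm\chi\in\mathcal C$ for every $C^1$ map $\chi$ with $\sup|\chi|\le\rho$. By (4), $|L_\lambda(\chi)|\le L_\lambda(\phi_0)$ for all such $\chi$. Hence $\lambda$ is hidden.

Now let $N$ be a $\Pi$-null set that carries $\nu_\lambda^\perp$. Define $\psi=y$ outside $N$. On $N$, choose $\psi$ with values in $Y$ so that $-\int\psi\cdot d\nu_\lambda^\perp>\kappa_\lambda-\eta^2/2$. By (1),
$$\int\psi\cdot d\nu_\lambda=\int y\cdot g_\lambda\,d\Pi+\int\psi\cdot d\nu_\lambda^\perp<\eta^2/2 .$$
Approximating $\psi$ in $L^1(\Pi+|\nu_\lambda|)$ gives $\phi\in\mathcal C$ with $L_\lambda(\phi)<\eta^2$. This contradicts (4) and proves the claim.

Let $\gamma=\min_e(-L_e(\phi^*))>0$, and take $\eta<\gamma$. For the $\phi$ in the claim, put $\phi'=(1-\eta)\phi+\eta\phi^*$. Then $L_e(\phi')\le\eta^2-\eta\gamma<0$ for all $e$. By Lemma 4.1(b), the mechanism $\phi'(\hat z)$ is BIC for large $n$. Moreover,
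$$\limsup_n\mathbf E|\phi'(\hat z)-y(z)|\le\eta(1+\operatorname{diam}Y).$$
Let $\eta$ tend to zero slowly with $n$, and use a constant mechanism for the finitely many remaining $n$. ∎

### A.4 Proof of Theorem 4.2

Let $\mathcal I$ be the set of measurable rules with $y(z)\in I(z)$ almost everywhere. It is convex, bounded, and closed in $L^2(\Pi)$, hence weakly compact. Put $W(y)=\int(\mu_F-\mu_G)x\,d\Pi$.

Consider BIC mechanisms that are IR in the limit, with mean outcomes $(x_n,p_n,r_n)$. Every subsequence has a further subsequence that converges weakly to some $y:Z\to Y$, and $y$ satisfies (1). Both $\mathbf E|\bar v-\mu_F|$ and $\mathbf E|\bar c-\mu_G|$ are at most $n^{-1/2}$. Therefore $\mathrm{GFT}/n\to W(y)$ along this subsequence. By Jensen's inequality, also
$$\int\big[(p_n-\mu_Fx_n)^++(\mu_Gx_n-r_n)^+\big]d\Pi\le\mathrm{SF}+2n^{-1/2}\to0 .$$
The left side is convex and continuous in the rule, hence weakly lower semicontinuous. So $y\in\mathcal I$.

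Conversely, any $y\in\mathcal I$ satisfying (1) is attainable. The mechanisms that attain it have $\mathrm{SF}\to0$ and $\mathrm{GFT}/n\to W(y)$. Thus $\mathrm{OPT}$ is the maximum of $W$ over the rules in $\mathcal I$ that satisfy (1). The maximum exists because this set is weakly compact and contains $0$.

The hidden weights form a convex cone, on which $g_\lambda$ is linear and $\kappa_\lambda$ is sublinear. Hence
$$\mathrm{OPT}=\max_{y\in\mathcal I}\ \inf_{\lambda\text{ hidden}}\Big\{W(y)-\int y\cdot g_\lambda\,d\Pi+\kappa_\lambda\Big\}.$$
The expression in braces is convex in $\lambda$. It is affine and weakly continuous in $y$ on the uniformly bounded compact convex set $\mathcal I$. Under these conditions, the minimax theorem of Fan (1953) allows us to exchange the maximum and the infimum. Finally, $I(z)$ has finitely many vertices, which are measurable in $z$. The maximum over $\mathcal I$ can therefore be taken pointwise. ∎

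### A.5 Proof of Corollary 4.1

Let $\Pi$ be finitely supported, and suppose $\lambda\ne0$ is hidden. Near each atom $z_0$, multiply $\phi^*-\phi^*(z_0)$ by a smooth cutoff that equals $1$ near $z_0$ and has small support. Summing over the atoms gives maps of arbitrarily small supremum norm with the same derivatives as $\phi^*$ at every atom. This forces $L_\lambda(\phi^*)=0$, contradicting Lemma 4.2. Only $\lambda=0$ is hidden, and Theorems 4.1 and 4.2 give the first claim.

For an integer $M$, let $N_M$ be the set of priors for which some $\lambda\ge0$ with $\sum_e\lambda_e=1$ satisfies $|L_\lambda(\phi)|\le M\sup|\phi|$ for all $C^1$ maps $\phi$. For fixed $\phi$, the quantity $L_\lambda(\phi)$ is jointly continuous in $\lambda$ and $\Pi$. Since $\lambda$ ranges over a compact set, $N_M$ is closed.

Finitely supported priors with no null types and with distinct posteriors on each side are dense. By the first paragraph, they lie outside $N_M$. So $\bigcup_MN_M$ is meager, and outside it only $\lambda=0$ is hidden. ∎

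### A.6 Proofs of Corollary 4.2 and Theorem 4.3

If every lie has a score, then every $\lambda$ is hidden, with $g_\lambda=\sum_e\lambda_es_eu_t$ and $\kappa_\lambda=0$. This gives the stated attainability condition.

If $\mu_F<\mu_G$, then $I(z)=\{0\}$. Otherwise, $I(z)$ is the convex hull of
$$0,\quad(1,\mu_F,\mu_G),\quad(1,\mu_G,\mu_G),\quad(1,\mu_F,\mu_F).$$
The largest value of $(\mu_F-\mu_G)x-y\cdot g_\lambda$ at the last three points is $\Psi_\lambda$. Theorem 4.2 now gives Corollary 4.2.

For Theorem 4.3, let $y$ be any weak subsequential limit of the mean outcomes. By Section A.4, $y\in\mathcal I$ and $y$ satisfies (1). The weight vector supported on $e$ is hidden, so
$$\int s_e(v_tx-p)\,d\Pi\le0 .$$
On $\{\mu_F<\mu_G\}$ we have $y=0$. Elsewhere, $s_e>0$ and $v_tx-p\ge(v_t-\mu_F)x$, with $v_t-\mu_F>0$. Hence $x=0$ almost everywhere. This holds for every subsequential limit, so the probability of trade tends to zero. ∎

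## B Missing Proofs in Section 5

### B.1 Proof of Theorem 5.1

Fix the offset and one side. The first two steps hold whatever the other side does.

**Step 1: bids.** We show that every 1-rational message has $|b_i-v_i|\le\varepsilon^2$ and, for a delegate, $w_i=v_i$.

The bid $w_i$ matters only when it is followed, and it does not affect whether it is followed. The pick follows it with positive probability. By (2), $w_i=v_i$.

Let $\zeta=|b_i-v_i|$, and consider replacing $b_i$ by $v_i$. By (2), this gains $\varepsilon\zeta^2/(2n)$ in the poll. It moves $\bar b$ by $\zeta/n$, which changes the distribution of $R$ by at most $\zeta/(2\varepsilon^2n)$ in total variation.

The cell $R$ enters only this side's contest and audit. In these steps, utility varies by at most $\frac12$ and $1$ respectively. The loss is therefore at most
$$\tfrac32\,\delta\cdot\frac{\zeta}{2\varepsilon^2n}=\frac{3\varepsilon^3\zeta}{8n}.$$
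A best response must have $\zeta\le\frac34\varepsilon^2$.

**Step 2: cells.** Call a delegate's type *$k$-safe* if $\hat\mu_i$ is at distance more than $3\varepsilon^2+(k-1)\varepsilon^2/K$ from every cell boundary. Let $J$ be the cell containing $\hat\mu_i$. We prove the following by induction on $k\le K$:

> Every $(k+1)$-rational message of a $k$-safe delegate has $m_i^1=\dots=m_i^k=J$.

Take such a message and a conjecture that supports it. Suppose first that $k\ge2$. By (A), all her colleagues are $(k-1)$-safe and have estimates in $J$. By induction, the whole delegation, including $i$, reports $J$ in the rounds before $k$. For $k=1$, this statement is vacuous. In either case, all bids satisfy Step 1.

Suppose $m_i^k\ne J$, and change this one report to $J$. Let $\mathcal E$ be the event in (B). On $\mathcal E$, Step 1 gives $|\bar b+\varepsilon^2U-\hat\mu_i|\le3\varepsilon^2$, so $R=J$ surely. The change then gains $\delta/(\ell K)$ in the audit. We show that on $\mathcal E$ it loses nothing in the contest and main step combined.

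*Case 1: some colleague reports $J$ in round $k$.* Before the change, the delegation is split in that round. Being split is a worst result for its members. If the other delegation is unanimous, a split gives utility $-1$, and unanimity gives at least $-1$. If the other delegation is split, the corresponding utilities are $0$ and $1$. So the main step does not get worse.

In the contest, only the streak of $i$ changes, and it grows. The set of winners stays the same, gains $i$, or becomes $\{i\}$. By (2) and Step 1, none of these hurts $i$.

*Case 2: no colleague reports $J$ in round $k$.* Before the change, all $\ell$ delegates tie with streak $k-1$. Afterwards, $i$ is the only winner. By (2), she gains
$$\frac{\delta}{2\ell}\sum_j(v_i-v_j)^2\ge\frac{\delta\sigma^2}2\ge\frac2K .$$
Utility in the main step lies in $[-1,1]$, and round $k$ is used with probability at most $1/K$. So she loses at most $2/K$ there.

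Outside $\mathcal E$, the change loses at most $2/K+\delta/2+\delta/(\ell K)\le2\delta$. Its expected gain is therefore at least
$$(1-\beta)\frac{\delta}{\ell K}-2\beta\delta=\frac{\delta}{\ell K}\Big(\frac12-\beta\Big)>0 .$$
This contradicts optimality and completes the induction.

**Step 3: the outcome.** Choose one delegate on each side. Her estimate is within $4\varepsilon^2$ of a cell boundary with probability $8\varepsilon$. So, outside a set of offsets of probability at most $16\varepsilon$, neither estimate is. By (A), all delegates are then $K$-safe, and the estimates on each side lie in one cell. That cell also contains the side's true average.

By Step 2, each delegation unanimously reports this cell in every round. The main step has probability $1-2\varepsilon-6\delta\ge1-3\varepsilon$. If the buyers' cell lies strictly to the right of the sellers' cell, its left endpoint is in $[\bar c,\bar v]$, which gives (a). Otherwise $\bar v<\bar c+\varepsilon$, which gives (b). ∎

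### B.2 Proof of Corollary 5.1

Steps 1 and 2 above refer only to one side. We may therefore apply them to the buyers who commonly know $F$, with $\hat\mu_i=\mu_F$. Assumption (A) is immediate.

Condition on $v_i$. For $j\ne i$, the variables $(v_i-v_j)^2$ are i.i.d. in $[0,1]$, with mean at least $\operatorname{Var}F\ge3\varepsilon^2$. Apply Hoeffding's inequality to these variables and to the $v_j$. The event in (B) fails with probability
$$e^{-\Omega(n\varepsilon^4)}=e^{-\Omega(\log^2n)}.$$
Since $K=O(\varepsilon^{-7})=O(n^2)$, this is below $\beta=1/(4nK)$ for large $n$. The same argument applies to the sellers.

By Theorem 5.1, outcome (a) or (b) occurs with probability at least $1-19\varepsilon-2\beta$. These outcomes are rational for both groups and lose at most $\varepsilon$ per member. Any other outcome loses at most $1$ per member. The total loss is $O(\varepsilon n)$. ∎

### B.3 Proof of Theorem 5.2

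Write a buyer's value as $\theta+d\,a_i$, where $a_i$ is a private fair bit, and treat sellers likewise. A *plan* for a side assigns a message to each pair $(i,a)$. By induction and continuity, each type's set of $k$-rational messages is non-empty and compact.

Consider an auxiliary game between two players. The first observes $\theta$, chooses a plan of messages that are $k$-rational at $\theta$, and receives $\mathbf E[\theta x-p]$. The second observes $\omega$, chooses such a plan for the sellers, and receives $\mathbf E[r-\omega x]$. Strategy sets are compact and payoffs are continuous, so a mixed equilibrium exists (Glicksberg 1952). Fix one, with interim payoffs $U_B(\theta)$ and $U_S(\omega)$.

**Claim.** Against the sellers' equilibrium strategy, no plan earns more than $U_B(\theta)+kd$ at $\theta$, even if its messages are not $k$-rational. The same holds for the sellers.

To prove this, start from any plan and perform $k$ sweeps. A sweep replaces the entries one at a time, first those with $a=0$ and then those with $a=1$. Each entry is replaced by that type's best response to the current plan and the sellers' strategy.

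During sweep $j$, all other messages in use are $(j-1)$-rational. So after sweep $j$, all entries are $j$-rational.

Replacing entry $(i,a)$ affects the outcome only when $a_i=a$. It therefore does not decrease $\mathbf E[(\theta+da)x-p]$. The first half of a sweep does not decrease $\mathbf E[\theta x-p]$. The second half does not decrease $\mathbf E[(\theta+d)x-p]$, so it decreases $\mathbf E[\theta x-p]$ by at most $d$.

The final plan is available in the auxiliary game and has lost at most $kd$. The argument for sellers is the same, with payoff $r-(\omega+da)x$. This proves the claim.

Let $X_1$ and $X_2$ be the equilibrium probabilities of trade at $(\theta,\omega)=(\frac1{20},0)$ and $(\frac12,\frac9{20})$ respectively. Let $\mathrm{SF}_B$ and $\mathrm{SF}_S$ be the two terms of the shortfall. Since $\bar v\le\theta+d$ and $\bar c\ge\omega$,
$$U_B(\tfrac1{20})\ge-2\,\mathrm{SF}_B-d,\qquad U_S(\tfrac9{20})\ge-2\,\mathrm{SF}_S .$$
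Apply the claim to the plans used by the other type of each player:
$$U_B(\tfrac12)\ge U_B(\tfrac1{20})+\tfrac9{40}X_1-kd,\qquad U_S(0)\ge U_S(\tfrac9{20})+\tfrac9{40}X_2-kd .$$
The total expected payoff is thus at least
$$\tfrac9{80}(X_1+X_2)-2\,\mathrm{SF}-(k+1)d .$$
By budget balance, it is at most $\mathbf E[(\theta-\omega)x]\le\frac18+\frac1{80}(X_1+X_2)$. Hence
$$X_1+X_2\le\tfrac54+20\,\mathrm{SF}+10(k+1)d .$$
The probability that $\theta>\omega$ and no trade occurs is at least $(2-X_1-X_2)/4$. Using $k+1\le2k$, we obtain the stated inequality for the mixed equilibrium.

Its left side is an average over profiles of $k$-rational pure strategies, so one such profile satisfies it. For $d=0$, the profiles that satisfy the inequality form a decreasing sequence of non-empty compact sets as $k$ grows. Any profile in their intersection is rationalizable. ∎
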